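# The limits of Pitman–Yor robustness in convex mixture regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio-stable weights, which define the Pitman–Yor multinomial process, have been recommended as a robust prior for monotone dose–response curves. We determine how far this robustness extends. The setting is convex mixture regression with uniform doses, two known component densities whose ratio is bounded above and below, and at least a constant times $n^{1/3}$ local basis functions. Let the true slope be continuous and of exact order $x^{q-1}$, with $q\ge1$, and fix the discount parameter $\sigma\in(0,1)$. If $q\sigma<1$, the posterior contracts at rate $n^{-1/3}$, and pointwise credible bands widened by a constant cover most of the curve. If $q\sigma\ge1$, the rate is slower, we find it with its exact constant, and the covered fraction of the curve tends to zero however large the widening constant. For curves with a threshold, no fixed hyperprior on the two parameters improves on $(\log\log n/n)^{1/3}$, and the covered fraction vanishes along a subsequence. Standard hyperpriors attain this rate with the best constant that can hold for all large $n$.

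## 1 Introduction

A monotone dose–response curve is often modeled as a convex combination of increasing basis functions, so that a prior on the simplex becomes a prior on curves. Canale et al. (2018) use Dirichlet weights for this purpose in their convex mixture regression. Lijoi et al. (2019) replace them with the ratio-stable weights of their Pitman–Yor multinomial process, which has a discount parameter $\sigma$ besides the usual parameter $\alpha$. In a toxicological application they find that a concentrated Dirichlet prior understates the uncertainty about the curve, whereas a ratio-stable prior with $\sigma=0.9$ and the same variance does not. They attribute this to a robustness which, they argue in the context of clustering, also makes hyperpriors unnecessary.

We show that this robustness has a sharp boundary. If the true curve behaves like $x^q$ at low doses, the ratio-stable prior attains the usual rate $n^{-1/3}$ for monotone curves precisely when $q\sigma<1$. Otherwise the rate deteriorates, and the credible bands miss the curve at almost all doses, including those far from the origin. For $\sigma=0.9$ the boundary is $q=10/9$. If the curve vanishes below a threshold dose, every fixed value of $\sigma$ fails, and so does every fixed hyperprior on $(\sigma,\alpha)$. The best rate is then $(\log\log n/n)^{1/3}$.

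The closest results known to us are upper bounds. The rate $(\log n/n)^{1/3}$ was obtained by Ghosal and van der Vaart (2007) for binary regression with a Dirichlet process link, by Salomond (2014) for monotone densities, and recently by Kim and Mak (2026) for a monotone basis expansion. Chakraborty and Ghosal (2021a,b) obtain the rate $n^{-1/3}$ in $L_1$, as well as limiting coverage probabilities, by projecting an unconstrained posterior. Martin (2017) reports undercoverage of Dirichlet process mixtures in simulations. Franssen and van der Vaart (2021) study the frequentist behavior of the Pitman–Yor posterior under direct sampling from the random measure. We are not aware of earlier exact rates or coverage results for Pitman–Yor priors on a regression curve, or of a lower bound valid for all their hyperpriors.

As in Castillo (2008), our lower bounds start from the prior mass near the truth. The main tool is a two-sided estimate of this mass, which for threshold curves is uniform in the hyperparameters.

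## 2 Ratio-stable priors for a dose–response curve

Let $f_0\ne f_1$ be known densities with $f_1/f_0$ bounded away from zero and infinity. Put $f_b=(1-b)f_0+bf_1$ and $I(b)=\int(f_1-f_0)^2/f_b$ for $b\in[0,1]$. This covers dichotomized outcomes and Gaussian mixtures truncated to a bounded range. The observations $\xi_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent. The dose $X_i$ is uniform on $[0,1]$, as it is on its quantile scale, and given $X_i=x$ the response has density $f_{\beta_0(x)}$.

**Definition 1.** Let $v$ be continuous and strictly positive on $[0,1]$. A curve $\beta_0$ with $\beta_0(1)=1$ has order $q\in[1,\infty)$ if $\beta_0(x)=\int_0^x t^{q-1}v(t)\,\mathrm dt$. It is a threshold curve, of order $q=\infty$, if $\beta_0(x)=\int_0^x 1(t>\tau)v(t)\,\mathrm dt$ for some $\tau\in(0,1)$.

Throughout, $\beta_0$ is a fixed curve of this kind. Let $F$ be the distribution function of a Pitman–Yor process with uniform baseline measure and parameters $\sigma\in[0,1)$, $\alpha>-\sigma$, and denote its law by $\Pi_{\sigma,\alpha}$. The prior on curves is the law of

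$$\beta(x)=\sum_{m=1}^M\gamma_m\psi_m(x),\qquad \gamma_m=F(m/M)-F\{(m-1)/M\}.\tag{1}$$

The weights are thus ratio-stable, $\mathrm{RS}(\sigma,\alpha;1/M,\dots,1/M)$, as in Section 7 of Lijoi et al. (2019). Each $\psi_m$ is nondecreasing with values in $[0,1]$. For a fixed $d\ge1$, it equals $0$ for $x\le(m-d)/M$ and $1$ for $x\ge(m+d)/M$. I-splines (Ramsay, 1988) of fixed degree with equally spaced knots have this property. We assume that $M=M_n$ satisfies $\liminf M_nn^{-1/3}>0$, and we allow $M=\infty$, meaning $\beta=F$.

We write $\Pi_n$ for the posterior and $\|\cdot\|$ for the norm of $L_2[0,1]$. The loss is the Kullback–Leibler divergence

$$K(\beta)=\int_0^1\mathrm{kl}\{\beta_0(x),\beta(x)\}\,\mathrm dx,\qquad \mathrm{kl}(b,b')=\int f_b\log(f_b/f_{b'}).$$

It lies between two constant multiples of $\|\beta-\beta_0\|^2$, and rates refer to $K^{1/2}$. The exact constants involve

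$$\omega=\{I(\beta_0)\beta_0'^2\}^{1/3},\qquad Q^2=\frac1{24}\Big(\int_0^1\omega\Big)^3,\qquad \kappa=(Q/2)^{2/3}=96^{-1/3}\int_0^1\omega .$$

Let $\hat\beta_n(x)$ and $\mathrm{sd}_n(x)$ be the posterior mean and standard deviation of $\beta(x)$. The *covered fraction* $\mathcal C_n(L)$ is the proportion of the interval $\{\beta_0>0\}$ on which $|\hat\beta_n-\beta_0|\le L\,\mathrm{sd}_n$. By Chebyshev's inequality, pointwise equal-tailed credible bands of any fixed level lie inside $\hat\beta_n\pm L\,\mathrm{sd}_n$ for some $L$. All limits of random quantities are in probability under $\beta_0$.

## 3 Prior mass around the true curve

Let $T_j(F)$ be the mass of $F$ outside its $j$ largest atoms. Let $p_j=\prod_{i=1}^{j-1}(\alpha+i\sigma)/(\alpha+i)$, which is the prior probability that $j$ draws from $F$ are distinct. For real $k\ge1$ and $q<\infty$, set

$$h=k^{-2/(2q+1)},\qquad W_k=\int_0^1(x\vee h)^{-(q-1)\sigma/(1-\sigma)}\,\mathrm dx,\qquad G_k=W_k^{(1-\sigma)/\sigma}.$$

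For $q=\infty$, set $G_k=\{1-\tau+\tau(1+k)^\sigma\}^{1/\sigma}$, read as $(1+k)^\tau$ if $\sigma=0$, so that $(1+k)^\tau\le G_k\le1+k$. In both cases $G_k\ge1$ and $G_k$ is nondecreasing in $k$.

**Proposition 1.** *Fix $\sigma\in(0,1)$ if $q<\infty$, and let $\sigma\in[0,1)$ be arbitrary if $q=\infty$.*

*(i) There is a constant $C$ such that, for all integers $j\ge2$ and all $k\ge1$, $\rho>0$ and $\delta\in(0,1)$,*

$$\Pi_{\sigma,\alpha}\{K(F)\le\rho^2,\ T_j(F)\ge\delta\}\le\delta^{-j}\{C(1+k\rho)\}^{\alpha+j}\,p_j\,G_k^{-(\alpha+j\sigma)}.$$

*(ii) For $\eta,D>0$ and $\sigma_1<1$ there is a constant $C$ such that, for all integers $k\ge C$ and whenever $\sigma\le\sigma_1$ and $\alpha\le Dk$,*

$$\Pi_{\sigma,\alpha}\{K(F)\le(1+\eta)Q^2/k^2\}\ge e^{-Ck}\,p_k\,G_k^{-(\alpha+k\sigma)}.$$

*The constants do not depend on $\alpha$ and, if $q=\infty$, they do not depend on $\sigma$.*

An accuracy of $Q/k$ requires about $k$ steps. Under a Pitman–Yor prior these bring with them many small atoms, spread over all doses, which must be suppressed where $\beta_0$ is nearly flat. The price is a factor $G_k^{-\sigma}$ per step, and for fixed $\sigma>0$ the sequence $G_k$ is bounded exactly when $q\sigma<1$.

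## 4 A phase transition in the discount parameter

Below the boundary, the posterior has no logarithmic loss and its spread has the right order.

**Theorem 1.** *Fix $\sigma\in(0,1)$ and $\alpha>-\sigma$, and let $q\sigma<1$. There are constants $c,C>0$ such that*

$$\Pi_n\{cn^{-2/3}\le K(\beta)\le Cn^{-2/3}\}\to1.$$

*For each $\eta>0$ there is a constant $L$ such that $\mathrm{pr}\{\mathcal C_n(L)\ge1-\eta\}\to1$.*

Both properties fail on and above the boundary.

**Theorem 2.** *Fix $\sigma\in(0,1)$ and $\alpha>-\sigma$, and let $q\sigma\ge1$. Put*

$$\lambda_n=\begin{cases}(1-\sigma)\log\log n,& q\sigma=1,\\[3pt] \dfrac{2(q\sigma-1)}{3(2q+1)}\log n,& 1<q\sigma<\infty,\\[6pt] (\sigma/3)\log n,& q=\infty.\end{cases}$$

*Then, for all $\eta,L>0$,*

$$\Pi_n\left\{\left|\frac{K(\beta)}{\kappa(\lambda_n/n)^{2/3}}-1\right|\le\eta\right\}\to1,\qquad \mathcal C_n(L)\to0.$$

The loss of coverage comes from a general inequality: for a prior on monotone curves, a posterior error of larger order than $n^{-1/3}$ cannot be matched by the posterior spread.

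**Proposition 2.** *For any prior on nondecreasing functions from $[0,1]$ to $[0,1]$,*

$$E\|\mathrm{sd}_n\|^2\le Cn^{-1/3}\left[\Big\{E\int K(\beta)\,\mathrm d\Pi_n\Big\}^{1/2}+n^{-1/3}\right],$$

*where $C$ depends only on $f_0$ and $f_1$.*

The proof combines an entropy bound with a link between posterior variability and overfitting, of the kind found in Watanabe (2010) and Aminian et al. (2021).

## 5 Hyperpriors and threshold curves

Now give $(\sigma,\alpha)$ a prior $\nu$ on $\{0\le\sigma<1,\ \alpha>-\sigma\}$ that does not depend on $n$. If $q<\infty$ and $\nu(0<\sigma<1/q)>0$, the upper bound on $K(\beta)$ in Theorem 1 is restored, as shown in its proof. For a threshold curve there is no such remedy.

**Theorem 3.** *Let $q=\infty$, let $\nu$ be arbitrary, and put $r_n^2=\kappa(\log\log n/n)^{2/3}$. Fix $\eta\in(0,1)$.*

*(i) One has $\Pi_n\{K(\beta)\ge(1-\eta)3^{-2/3}r_n^2\}\to1$.*

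*(ii) Along a subsequence, $\Pi_n\{K(\beta)\ge(1-\eta)r_n^2\}\to1$ and $\mathcal C_n(L)\to0$ for every $L$.*

*(iii) Suppose that $\sigma=0$ and $\alpha$ has a gamma prior, or that $\sigma$ has a beta prior and $\alpha\ge0$ is independent of it. Then, along the whole sequence, $\Pi_n\{|K(\beta)/r_n^2-1|\le\eta\}\to1$ and $\mathcal C_n(L)\to0$ for every $L$.*

By (ii), no hyperprior has a smaller constant than $\kappa$ for all large $n$. By (iii), this optimum is already reached by Dirichlet weights with the gamma hyperprior of Escobar and West (1995). The iterated logarithm reflects a compromise. With $t=\sigma+\alpha/k$, each of $k$ steps costs about $\log(1/t)$ in log prior mass, while the flat part costs at least about $\tau t\log k$ per step. The minimum of the sum over $t$ is $\log\log k+O(1)$.

The obstruction disappears if the atoms can avoid the flat region. The Pitman–Yor multinomial process itself allows this, once its number of atoms is random as in Richardson and Green (1997).

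**Proposition 3.** *In place of (1), let $\beta$ be the distribution function of a Pitman–Yor multinomial process with fixed $\sigma\in(0,1)$ and $\alpha>-\sigma$, independent uniform atoms, and a geometric number $H$ of atoms. Then the conclusions of Theorem 1 hold for every $q\in[1,\infty]$.*

**Remark 1.** These results are asymptotic and make no claim about a particular data set. They do not cover unknown component densities, hyperparameters tuned to $n$, or $M_n=o(n^{1/3})$. The application in Lijoi et al. (2019) has $M=10$ and $n^{1/3}\approx13$, and it estimates the component densities as well.

## A Supplementary material

### Background

The letters $c,C$ denote positive constants that may change from line to line. Since $f_1/f_0$ is bounded above and below, so is $I$. Also, uniformly in $b$ and $b'$,

$$\mathrm{kl}(b,b')=\tfrac12I(b)(b-b')^2\{1+O(|b-b'|)\},$$

and

$$|K(\beta)-K(\tilde\beta)|\le C(\|\beta-\beta_0\|+\|\tilde\beta-\beta_0\|)\,\|\beta-\tilde\beta\|.\tag{2}$$

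We use the following combination of Corollary 20 of Pitman (1996) and Proposition 21 of Pitman and Yor (1997). Put $\theta=\alpha+j\sigma$. Let $\zeta$ be gamma with shape $\theta/\sigma$ and mean $\theta$, with $\zeta=\theta$ if $\sigma=0$. Given $\zeta$, let $\mu$ be a completely random measure on $[0,1]$ with intensity $\zeta s^{-1-\sigma}e^{-s}\,\mathrm ds\,\mathrm dx/\Gamma(1-\sigma)$. Conditionally on $j$ draws from $F$ being distinct, $F$ is distributed as $S/S(1)$, where

$$S(x)=\sum_{i=1}^jE_i1(U_i\le x)+\mu[0,x].\tag{3}$$

Here the $E_i\sim\mathrm{Ga}(1-\sigma,1)$, the uniform variables $U_i$ and $\mu$ are independent. Moreover, $S(1)\sim\mathrm{Ga}(\alpha+j,1)$ is independent of $S/S(1)$.

Write $\|u\|_\sigma=(\int u^\sigma)^{1/\sigma}$ and $\|u\|_0=\exp\int\log u$. For bounded $u\ge1$, averaging the Laplace functional over $\zeta$ gives

$$E\exp\Big\{-\int(u-1)\,\mathrm d\mu\Big\}=\|u\|_\sigma^{-\theta}.\tag{4}$$

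This is a form of the identity of Cifarelli and Regazzini (1990) and of its two-parameter extension (Vershik et al., 2004).

Let $\alpha_+=\max(\alpha,0)$. For $2\le i<j$, the number $\alpha+i\sigma$ lies between $i(\alpha_++j\sigma)/(2j)$ and $\alpha_++j\sigma$. Hence, uniformly when $\alpha=O(j)$,

$$p_j=p_2\,e^{O(j)}(\sigma+\alpha_+/j)^{j-2}.\tag{5}$$

The first lemma is a version of the quantization bound of Panter and Dite (1951) that tolerates a small remainder.

**Lemma 1.** *There is $\rho_0>0$ such that $K(F)\le\rho_0^2$ implies $T_2(F)\ge1/2$. For each $\eta\in(0,1)$ there is $\delta>0$ such that, for all large $k$, $K(F)\le(1-\eta)Q^2/k^2$ implies $T_k(F)\ge\delta$.*

*Proof.* An atom at $x$ gives an interval $J=(F(x-),F(x))$ in which $F$ takes no value. Since $\beta_0'$ is bounded, the doses at which $\beta_0\in J$ contribute at least $c|J|^3$ to $K(F)$. This proves the first claim. In the second, it shows that the intervals $J_1,\dots,J_k$ of the $k$ largest atoms have lengths tending to zero uniformly.

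Put $w(b)=\min[A,\ I(b)/\beta_0'\{\beta_0^{-1}(b)\}]$ for a constant $A$. This function is uniformly continuous and bounded away from zero on $(0,1]$. Change variables to $b=\beta_0(x)$, and note that $\mathrm{kl}(b,\cdot)$ increases on moving away from $b$. Together with Hölder's inequality, this gives

$$K(F)\ge\frac{1-o(1)}{24}\sum_{i=1}^k\Big(\int_{J_i}w^{1/3}\Big)^3\ge\frac{1-o(1)}{24k^2}\Big\{\int_0^1w^{1/3}-A^{1/3}T_k(F)\Big\}^3 .$$

As $A\to\infty$, $\int w^{1/3}\to\int\omega$. Choose $A$ large and then $\delta$ small. ∎

### Proof of Proposition 1

*Part (i).* We first find a bounded $g\ge0$ such that $\|1+g\|_\sigma\ge cG_k$, and such that $\int g\,\mathrm dF\le C(1+k\rho)$ whenever $K(F)\le\rho^2$.

If $q<\infty$, take $g(x)=(x\vee h)^{-(q-1)/(1-\sigma)}/W_k$, for which $\|g\|_\sigma=G_k$. For $x\le1/2$, monotonicity gives $\|F-\beta_0\|^2\ge x\{F(x)-\beta_0(2x)\}_+^2$. Since $x^{-1/2}\le kx^q$ for $x\ge h$, it follows that $F(x)\le C(1+k\rho)x^q$ on $[h,1]$. Therefore

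$$\int g\,\mathrm dF=g(1)-\int_h^1Fg'\le C(1+k\rho).$$

If $q=\infty$, take $g(x)=k(\tau-x)_+$. Then $\int g\,\mathrm dF=k\int_0^\tau F\le Ck\rho$. On $[0,\tau]$ one has $1+g\ge(1+k)(\tau-x)$, and the average of $(\tau-x)^\sigma$ is at least $(\tau/e)^\sigma$. Hence $\|1+g\|_\sigma\ge(\tau/e)G_k$, the case $\sigma=0$ following by continuity.

If $T_j(F)\ge\delta$, then $j$ draws from $F$ are distinct with probability at least $\delta^j$. The probability in (i) is thus at most

$$\delta^{-j}\{C(1+k\rho)\}^{\alpha+j}\,p_j\,E\Big\{\Big(1+\int g\,\mathrm dF\Big)^{-(\alpha+j)}\,\Big|\,j\text{ distinct draws}\Big\}.$$

By the independence stated after (3), the conditional expectation equals $E\exp(-\int g\,\mathrm dS)$. By (4), this is at most $\|1+g\|_\sigma^{-\theta}$. Since $0<\theta\le\alpha+j$, part (i) follows.

*Part (ii).* It suffices to take $\eta$ small and to show that, under (3) with $j=k$, the event $K(F)\le(1+C_0\eta^{1/2})Q^2/k^2$ has probability at least $e^{-Ck}G_k^{-\theta}$. Here $C_0$ denotes constants that do not depend on $\eta$.

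*Step 1: a staircase.* Let $x_0=\eta h$ if $q<\infty$, and $x_0=\tau$ otherwise. Divide $(x_0,1]$ into $k$ cells $(x_{i-1},x_i]$ on which $\omega$ has equal integrals. Put $\Delta_i=x_i-x_{i-1}$, $b_i=\beta_0(x_i)$ and $s_i=b_i-b_{i-1}$.

If $q<\infty$, then $\Delta_i/x_{i-1}\le Ck^{-1}x_0^{-(2q+1)/3}\to0$. So, in both cases, $\beta_0'$ and $\omega$ vary by a factor $1+o(1)$ over adjacent cells, uniformly. In particular, $\Delta_i\ge c/k$ and $ks_i\asymp\omega(x_i)^{1/2}$. Since $i/k\le C\int_0^{x_i}\omega\le C\omega(x_i)$, we get $ci/k\le ks_i\le C_0$.

Let $F^*=\beta_0$ on $[0,x_1]$. On cell $i\ge2$, let $F^*$ equal $b_{i-1}$ on the left half and $b_i$ on the right half. Then

$$K(F^*)=\{1+o(1)\}\sum_{i\ge2}I(b_i)s_i^2\Delta_i/24=\{1+o(1)\}Q^2/k^2 .$$

*Step 2: the small atoms.* Consider the event

$$\mu[0,x_0]\le k(b_0+\eta s_1),\qquad \mu(x_{i-1},x_i]\le\eta ks_i\quad(i=1,\dots,k).\tag{6}$$

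For a large constant $A$, take $u=A(1+g)$ if $q<\infty$, with $g$ as in part (i). Take $u=A(1+k1_{[0,\tau]})$ if $q=\infty$. In both cases $\|u\|_\sigma\le CAG_k$.

Tilt the law of $(\zeta,\mu)$ by $\exp\{-\int(u-1)\,\mathrm d\mu\}$. Under the tilted law, $\zeta$ has mean $\theta/\int u^\sigma$. Given $\zeta$, the measure $\mu$ is completely random with mean density $\zeta u^{\sigma-1}$. With probability at least $1/2$, this density is at most $2\theta u^{\sigma-1}/\int u^\sigma$. If $q<\infty$, the latter is at most $2\theta A^{-1}(x\vee h)^{q-1}$. If $q=\infty$, it is at most $2\theta/A$ on $(\tau,1]$, and its integral over $[0,\tau]$ is at most $2\theta/(Ak)$.

Since $\theta\le(D+1)k$, we can choose $A$ so that each of the $k+1$ masses in (6) has conditional mean at most half its bound. By Markov's inequality and conditional independence, (6) has tilted probability at least $2^{-k-2}$. By (4) and $u\ge1$, its original probability is at least $2^{-k-2}\|u\|_\sigma^{-\theta}\ge e^{-Ck}G_k^{-\theta}$.

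*Step 3: the large atoms.* Require the central interval of length $\eta\Delta_i$ in each cell to contain one of $U_1,\dots,U_k$. This has probability $k!\prod_i\eta\Delta_i\ge e^{-Ck}$. Relabel the atoms by cell, and require successively that $S(x_i)/k\in[b_i-\eta s_i,\,b_i]$.

Given (6) and the preceding requirements, this confines $E_i$ to an interval of length $\eta ks_i\ge ci/k$. The interval lies in $(0,C]$ for $i\ge2$, and in $(0,k]$ for $i=1$. For $\sigma\le\sigma_1$, the density of $E_i$ is at least $c$ in the first case and $ce^{-k}/k$ in the second. These requirements therefore have conditional probability at least $e^{-Ck}$.

*Step 4: the error.* On cell $i\ge2$, $|S/k-F^*|$ is now at most $C_0\eta/k$ outside the central interval, and at most $C_0/k$ inside it. The interval $[0,x_1]$ contributes to $\|S/k-F^*\|^2$ at most $x_1b_1^2\le C_0\eta/k^2$ if $q<\infty$, and at most $C_0\eta^2/k^2+O(k^{-3})$ if $q=\infty$. Finally, $|S(1)/k-1|\le C_0\eta/k$. Thus $\|F-F^*\|^2\le C_0\eta/k^2$, and (2) completes the proof. ∎

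### Likelihood bounds and proof of Proposition 2

Put $\ell_\beta(x,y)=\log\{f_{\beta(x)}(y)/f_{\beta_0(x)}(y)\}$ and $Z_n(\beta)=\sum_i\ell_\beta(\xi_i)+nK(\beta)$.

**Lemma 2.** *There are random variables $R_n\ge1$, with $ER_n^2\le C$ and $\mathrm{pr}(R_n\le C)\to1$, such that every nondecreasing $\beta:[0,1]\to[0,1]$ satisfies*

$$|Z_n(\beta)|\le R_nn^{2/3}(\|\beta-\beta_0\|+n^{-1/3}).\tag{7}$$

*For $\beta$ and $F$ related by (1), and for every $a\in(0,1)$,*

$$\|\beta-F\|^2\le Cn^{-1/3}(\|F-\beta_0\|+n^{-1/3}),\qquad |K(\beta)-K(F)|\le aK(F)+C_an^{-2/3},\tag{8}$$

$$\Big|\sum_i\ell_\beta(\xi_i)+nK(F)\Big|\le anK(F)+C_aR_n^2n^{1/3}.\tag{9}$$

*Proof.* Bounded monotone functions have $L_2$ bracketing entropy at most $C/\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). So do the $\ell_\beta$, which are Lipschitz in $\beta(x)$. Their bracketing integral up to $\rho$ is then $\mathcal J\le C\rho^{1/2}$. By Lemma 3.4.2 of the same book, for $\rho\ge n^{-1/3}$,

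$$E\sup_{\|\beta-\beta_0\|\le\rho}|Z_n(\beta)|\le C(n^{1/2}\mathcal J+\mathcal J^2/\rho^2)\le C(n\rho)^{1/2}.$$

Let $Z^*=\sup_\beta|Z_n(\beta)|/(\|\beta-\beta_0\|+n^{-1/3})$. Summing over dyadic values of $\rho$ gives $EZ^*\le Cn^{2/3}$. The supremum of a centered empirical process with summands bounded by $B$, and with variances bounded by $V$, has variance at most $nV$ plus $2B$ times its mean (Boucheron et al., 2013, Chapter 11). Here $B\le Cn^{1/3}$ and $V\le C$, so $\mathrm{var}(Z^*)\le Cn$. Take $R_n=1\vee n^{-2/3}Z^*$.

For (8), we may assume $M<\infty$. Extend $F$ and $\beta_0$ to distribution functions on the line, and put $t=2(d+1)/M$. Both $\beta(x)$ and $F(x)$ lie between $F(x-t/2)$ and $F(x+t/2)$. Hence $\|\beta-F\|^2\le V(t)$, where $V(s)=\int_{\mathbb R}\{F(x+s)-F(x)\}^2\,\mathrm dx$.

Increments of $F$ are nonnegative, so $V(Nt)\ge NV(t)$ for integers $N\ge1$. Since $\beta_0$ is Lipschitz, $V(s)\le C(\|F-\beta_0\|+s)^2$. Taking $N=1+\lfloor\|F-\beta_0\|/t\rfloor$ gives $V(t)\le Ct(\|F-\beta_0\|+t)$, which is the first part of (8). The remaining claims follow from (2), (7) and the inequality $2xy\le ax^2+y^2/a$. ∎

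Let $\Pi$ be the prior of $F$, mixed over $\nu$ when there is a hyperprior, and define

$$\varphi(t)=-\log\int e^{-tK(F)}\,\mathrm d\Pi .$$

This function is nondecreasing, concave and Lipschitz, with $\varphi(0)=0$. From (9) with $a=1/2$,

$$\frac{\mathrm d\Pi_n}{\mathrm d\Pi}\le\exp\{-nK(F)/2+2\varphi(n)+CR_n^2n^{1/3}\}.\tag{10}$$

*Proof of Proposition 2.* Let $\xi'$ be an independent copy of $\xi_n$, and let $\Pi_n'$ be the posterior with $\xi_n$ replaced by $\xi'$. Put $w_\beta=\ell_\beta(\xi_n)-\ell_\beta(\xi')$. By exchangeability,

$$\frac2nE\int Z_n\,\mathrm d\Pi_n=E\Big(\int w\,\mathrm d\Pi_n-\int w\,\mathrm d\Pi_n'\Big)=E\int_0^1\mathrm{var}_t(w)\,\mathrm dt,$$

where $\mathrm{var}_t$ refers to the law proportional to $e^{tw}\,\mathrm d\Pi_n'$. Each of these laws, including $\Pi_n$, has a density bounded above and below with respect to the posterior $\Pi^-$ based on $\xi_1,\dots,\xi_{n-1}$. Thus

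$$\mathrm{var}_t(w)\ge c\iint(w_\beta-w_{\tilde\beta})^2\,\mathrm d\Pi^-\mathrm d\Pi^- .$$

For some $c>0$, the sets $\{f_1/f_0\ge1+c\}$ and $\{f_1/f_0\le1-c\}$ have probability bounded away from zero under every $f_b$. On these two sets, $\log(f_{b'}/f_{b''})$ has opposite signs and magnitude at least a constant times $|b'-b''|$. Therefore

$$E(w_\beta-w_{\tilde\beta})^2=2\,\mathrm{var}\{\ell_\beta(\xi')-\ell_{\tilde\beta}(\xi')\}\ge c\|\beta-\tilde\beta\|^2 .$$

As $\Pi^-$ is independent of $(\xi_n,\xi')$ and comparable with $\Pi_n$, we obtain $E\|\mathrm{sd}_n\|^2\le Cn^{-1}E\int Z_n\,\mathrm d\Pi_n$. Now apply (7) and the Cauchy–Schwarz inequality. ∎

### Proofs of Theorem 1 and Proposition 3

Put $\varepsilon=n^{-1/3}$, and set $F=\beta$ for the prior of Proposition 3. When $\alpha=0$, the weights of either prior are independent positive $\sigma$-stable variables divided by their total $\Sigma$, which is standard stable. For other $\alpha$, the law has a density proportional to $\Sigma^{-\alpha}$ with respect to this one (Lijoi et al., 2019, Proposition 3 and equation (9)).

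**Lemma 3.** *For either prior and all $\eta,A,D>0$, there is $\delta>0$ such that, for large $n$,*

$$\Pi\Big\{\|\beta-\beta_0\|\le A\varepsilon,\ \int_U(\beta-g)^2\le\delta^2\varepsilon^2\Big\}\le e^{-D/\varepsilon}$$

*for every measurable function $g$ and every set $U\subset\{\beta_0\ge\eta\}$ of measure at least $\eta$.*

*Proof.* We may assume $|U|=\eta$. Let $y$ be the increasing map that carries Lebesgue measure on $(0,\eta)$ to Lebesgue measure on $U$. It does not shorten distances. For a small constant $a$, put $N=\lfloor a/\varepsilon\rfloor$ and $w=\eta/(2N)$. Let $y_i=y(s+iw)$ for $0\le i<2N$, where $s\in(0,w)$.

If $\beta$ belongs to the event in the lemma, Markov's inequality shows that at least half of the shifts $s$ satisfy

$$\sum_i(\beta-\beta_0)^2(y_i)\le4A^2\varepsilon^2/w,\qquad \sum_i(\beta-g)^2(y_i)\le4\delta^2\varepsilon^2/w.\tag{11}$$

By Fubini's theorem it suffices, up to a factor $2$, to bound the probability of (11) for fixed $s$.

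Let $c_0>0$ be a lower bound for $\beta_0'$ on $\{\beta_0\ge\eta\}$. If $a$ is small, (11) implies that at most $N/4$ indices have $|\beta-\beta_0|(y_i)>c_0w/4$. It also implies that at most $N/4$ have $|\beta-g|(y_i)>6\delta\varepsilon\eta^{-1/2}$. So at least $N/2$ of the increments $B_j=\beta(y_{2j+1})-\beta(y_{2j})$ are at least $c_0w/2$ and lie within $C\delta\varepsilon$ of the corresponding increments of $g$. For small $\delta$, each such $\log B_j$ lies in a deterministic interval of length $C\delta$, with $C$ independent of $\delta$.

Suppose $\alpha=0$. For the prior (1), decrease $a$ so that $w\ge2d/M$. For the other prior, condition on $H$ and on the atoms. In either case the variables $\Sigma B_j$ involve disjoint sets of stable variables. They are therefore independent, and each is zero or a scaled stable variable.

The logarithm of a positive stable variable has a bounded density, with a bound that does not depend on the scale. Fix the set of good indices and condition on one of its variables $\Sigma B_j$. Since $\Sigma$ cancels in ratios, each other $\log(\Sigma B_j)$ must lie in a given interval of length $2C\delta$. Hence (11) has probability at most $2^N(C\delta)^{N/2-1}$.

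For general $\alpha>-\sigma$, the variable $\Sigma^{-\alpha}$ has a finite moment of some order above one. Apply Hölder's inequality and choose $\delta$ small. ∎

We next show that $\Pi\{K(F)\le C/k^2\}\ge e^{-Ck}$ for all large $k$, so that $\varphi(n)=O(n^{1/3})$. In Theorem 1 this follows from Proposition 1(ii), since $G_k$ is bounded and $p_k\ge c^k$. The bound also holds under a hyperprior with $\nu(0<\sigma<1/q)>0$, because some single $C$ works, for all $k\ge C$, on a set of positive $\nu$-mass.

In Proposition 3, require $H=k$, with one atom in each of the $k$ intervals on which $(i-1)/k<\beta_0\le i/k$. These intervals have lengths at least $c/k$, so the requirement has probability at least $c^k$. Let $S_1,\dots,S_k$ be the unnormalized weights, listed in the order of the atoms and scaled to be standard stable. When $\alpha=0$, the event that $|S_1+\dots+S_i-i|\le1/4$ for all $i$ has probability at least $c^k$. On this event $\sup|\beta-\beta_0|\le C/k$, and $\Sigma^{-\alpha}$ is bounded below by a power of $k$. This gives the claim.

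By (10) and (8), $\Pi_n\{K(\beta)>C\varepsilon^2\}\to0$. Also $\Pi_n\le e^{C/\varepsilon}\Pi$ with probability tending to one. For fixed $(\sigma,\alpha)$ and small $\eta$, Lemma 3 then gives $\delta>0$ such that

$$\sup_{U,g}\ \Pi_n\Big\{\int_U(\beta-g)^2\le\delta^2\varepsilon^2\Big\}\to0.$$

The choice $g=\beta_0$ gives the lower bound on $K(\beta)$.

Now take $g=\hat\beta_n$ and $U=\{\beta_0\ge\eta,\ \mathrm{sd}_n\le\delta\varepsilon/2\}$. By Markov's inequality the posterior probability above is at least $3/4$, so $|U|<\eta$ with probability tending to one. By (10) and (8), $\|\hat\beta_n-\beta_0\|\le C\varepsilon$ with probability tending to one. Then $|\hat\beta_n-\beta_0|\le C\varepsilon\eta^{-1/2}$ outside a set of measure $\eta$. With $L=2C/(\delta\eta^{1/2})$, the band covers $\{\beta_0\ge\eta\}$ up to measure $2\eta$. Since $\eta$ is arbitrary, both results follow. ∎

### Proof of Theorem 2

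We prove a statement that is uniform in the hyperparameters, as Theorem 3 will need it. Let $G$ be $G_k$ at $k=n^{1/3}$, and define the following functions of $(n,\sigma,\alpha)$:

$$\Lambda=\sigma\log G-\log(\sigma+\alpha_+n^{-1/3}),\qquad r^2=\kappa(\Lambda/n)^{2/3},\qquad m=nr^2,\qquad \Omega=p_2G^{-\alpha}.$$

Note that $Q\Lambda/r=2m$. Call a sequence of sets $\mathcal H_n$ of pairs $(\sigma,\alpha)$ *admissible* if, for some constants $\sigma_1<1$, $A_1$ and $A_2$, its elements satisfy

$$\sigma\le\sigma_1,\qquad \alpha\le A_1(n/\log n)^{1/3},\qquad \Lambda\le A_2\log n,\tag{12}$$

and if $\inf_{\mathcal H_n}\Lambda\to\infty$. When $q<\infty$, we only allow $\mathcal H_n$ to consist of one fixed pair with $\sigma>0$.

**Lemma 4.** *Let $\mathcal H_n$ be admissible. For each fixed $y>0$, uniformly on $\mathcal H_n$,*

$$\Pi_{\sigma,\alpha}\{K(F)\le y^2r^2\}=\Omega\exp[-\{2/y+o(1)\}m].\tag{13}$$

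*For $\eta,\delta\in(0,1)$, let $\mathcal B$ be the event that $K(F)\le\rho_0^2$ and that either $|K(F)/r^2-1|>\eta$ or $T_{\lfloor2Q/r\rfloor}(F)\ge\delta$. Then $\sup_{\mathcal H_n}\Pi_n(\mathcal B\mid\sigma,\alpha)\to0$.*

*Proof.* All estimates are uniform on $\mathcal H_n$. For fixed $u>0$, let $j=\lfloor uQ/r\rfloor$. Then $j\to\infty$, $\alpha=O(j)$ and $1\le n^{1/3}/j=O(\Lambda^{1/3})$. By (5),

$$p_jG^{-(\alpha+j\sigma)}=\Omega\exp\{-j\Lambda+O(j\log\Lambda+\Lambda)\}=\Omega\exp[-\{2u+o(1)\}m].$$

Proposition 1(i), with $k=n^{1/3}$, therefore gives for fixed $y$ and $\delta$

$$\Pi_{\sigma,\alpha}\{K(F)\le y^2r^2,\ T_j(F)\ge\delta\}\le\Omega\exp[-\{2u-o(1)\}m].\tag{14}$$

If $u<1/y$ and $\delta$ is small, Lemma 1 makes the condition on $T_j$ redundant. This gives the upper bound in (13). The lower bound follows from Proposition 1(ii) with $k=j$ and $u>1/y$, since $G_j\le G$.

Lemma 1 and Proposition 1(i) with $j=2$ also give, uniformly in $y\ge1$,

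$$\Pi_{\sigma,\alpha}\{K(F)\le\min(y^2r^2,\rho_0^2)\}\le4\{C(1+n^{1/3}yr)\}^{\alpha+2}\,\Omega\le\Omega e^{y\,o(m)}.\tag{15}$$

The function $y^2+2/y$ has its unique minimum, equal to $3$, at $y=1$. Divide the range of $y=K(F)^{1/2}/r$ into finitely many short intervals up to $3$, and into unit intervals beyond $3$. Use (13) on the former and (15) on the latter. Where $|y^2-1|\le\eta$, use (14) with $u=2$. This yields $c=c(\eta)>0$ such that, for all small $a$ and large $n$,

$$\int_{\mathcal B}e^{-(1-a)nK(F)}\,\mathrm d\Pi_{\sigma,\alpha}\le\Omega e^{-(3+c)m}.$$

On the other hand, (13) at $y=1$ gives

$$\int e^{-(1+a)nK(F)}\,\mathrm d\Pi_{\sigma,\alpha}\ge\Omega e^{-\{3+a+o(1)\}m}.$$

Take $a<c/2$ and apply (9), noting that $m/n^{1/3}\to\infty$. ∎

**Lemma 5.** *Suppose that, along a sequence of values of $n$, $n^{1/3}\rho_n\to\infty$ and $\varphi(n)=O(n\rho_n^2)$. Suppose also that, for some $B$ and every $\delta>0$, $\Pi_n\{T_{\lfloor B/\rho_n\rfloor}(F)\ge\delta\}\to0$. Then $\mathcal C_n(L)\to0$ along that sequence, for every $L$.*

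*Proof.* Integrating the tail bound implied by (10) gives $E\int K(F)\,\mathrm d\Pi_n=O(\rho_n^2)$. By (8) and Proposition 2,

$$E\|\mathrm{sd}_n\|^2+E\int\|\beta-F\|^2\,\mathrm d\Pi_n=o(\rho_n^2).\tag{16}$$

Fix $t>0$. If $x$ is covered, then for every posterior draw either $|F(x)-\beta_0(x)|\le3t\rho_n$, or one of $L\,\mathrm{sd}_n(x)$, $|\beta(x)-\hat\beta_n(x)|$ and $|\beta(x)-F(x)|$ exceeds $t\rho_n$. By (16) and Markov's inequality, the second alternative has vanishing measure under $\mathrm d\beta_0\otimes\Pi_n$.

In the first alternative, $\beta_0(x)$ is within $3t\rho_n$ of the range of $F$. If $T_k(F)<\delta$ with $k=\lfloor B/\rho_n\rfloor$, this range avoids $k$ intervals of total length above $1-\delta$. Under $\mathrm d\beta_0$ the variable $\beta_0(x)$ is uniform, so the first alternative has measure at most $\delta+6Bt$.

Since $t$ and $\delta$ are arbitrary, the covered set has vanishing $\mathrm d\beta_0$-measure. Lebesgue measure on $\{\beta_0>0\}$ is absolutely continuous with respect to $\mathrm d\beta_0$, and the claim follows. ∎

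Now fix $(\sigma,\alpha)$ as in Theorem 2. If $q\sigma=1$, then $W_k=1+\log(1/h)$. If $1<q\sigma<\infty$, then $W_k\asymp h^{-(q\sigma-1)/(1-\sigma)}$. If $q=\infty$, then $G_k\asymp k$. In each case $\Lambda\sim\lambda_n$ and $|\log\Omega|=O(\log n)$.

The pair is thus admissible, and (13) gives $\varphi(n)=O(m)$. By (10), $\Pi_n\{K(F)>\rho_0^2\}\to0$. Lemma 4 and (8) prove the statement on $K(\beta)$. Lemma 5 with $\rho_n=r$ proves the statement on coverage. ∎

### Proof of Theorem 3

*Step 1: two uniform bounds.* Fix $D$ and $\delta$. Proposition 1(i) with $j=k$ and $\theta=\alpha+k\sigma$ gives

$$\Pi_{\sigma,\alpha}\{K(F)\le D/k^2,\ T_k(F)\ge\delta\}\le C^{k+\theta}p_kG_k^{-\theta}.\tag{17}$$

For every $(\sigma,\alpha)$ one has $p_k\le\theta^{k-2}/(k-2)!$ and $G_k\ge k^\tau$. Since $x^{k-2}/(k-2)!\le e^x$ for $x\ge0$, the right side of (17) is at most

$$C^k(\tau\log k-\log C)^{-(k-2)}=\exp[-\{1-o(1)\}k\log\log k].$$

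By Lemma 1, $\Pi\{K(F)\le y^2r_n^2\}\le\exp[-\{2/y-o(1)\}nr_n^2]$ for each $y>0$. Dividing $0\le y\le2$ into short intervals and using $y^2+2/y\ge3$, we obtain

$$\varphi(n)\ge\{3-o(1)\}nr_n^2.\tag{18}$$

If instead $\sigma\ge\sigma_1>0$, use $p_k\le1$, $\theta\ge(k-1)\sigma$ and $G_k^\sigma\ge\tau k^{\sigma_1}$. The right side of (17) is then at most $\exp[-\{\sigma_1-o(1)\}k\log k]$. Put $\bar m(t)=t^{1/3}(\log t)^{2/3}$. The same computation gives, uniformly in $\sigma\ge\sigma_1$ and in $\alpha$, as $t\to\infty$,

$$\int e^{-tK(F)}\,\mathrm d\Pi_{\sigma,\alpha}\le\exp[-\{3\kappa(\sigma_1/3)^{2/3}-o(1)\}\bar m(t)].\tag{19}$$

*Step 2: the posterior satisfies (12).* Choose a compact set of parameters with positive $\nu$-mass, contained in $\{\sigma>0\}$ if $\nu(\sigma>0)>0$. In that case let $\sigma_0<1$ be the largest value of $\sigma$ on it. Otherwise take the set inside $\{\sigma=0\}$ and put $\sigma_0=1$. This set is admissible, and on it $\Lambda\le(\sigma_0/3)\log n+O(1)$ and $|\log\Omega|=O(\log n)$. By (13),

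$$\varphi(t)\le\{3\kappa(\sigma_0/3)^{2/3}+o(1)\}\bar m(t).$$

If $\nu(\sigma>0)>0$, take $\sigma_1\in(\sigma_0,1)$. Comparing the last bound with (19), through (9) with small $a$, gives $\Pi_n(\sigma>\sigma_1)\to0$. If $\nu(\sigma>0)=0$, this holds trivially with $\sigma_1=1/2$.

By (10), $\Pi_n\{K(F)>\rho^2\}\to0$ for $\rho=C(\log n/n)^{1/3}$ with $C$ large. Also, with probability tending to one, the joint posterior of $(\sigma,\alpha,F)$ is at most $e^{C\bar m(n)}$ times the joint prior. To exclude a set of hyperparameters, it is therefore enough to bound $\Pi_{\sigma,\alpha}\{K(F)\le\rho^2\}$ on it by $e^{-A\bar m(n)}$ with $A$ large.

If $\alpha>A_1(n/\log n)^{1/3}$, apply Lemma 1 and Proposition 1(i) with $j=2$ and $k=1/\rho$. The resulting bound is $C^{\alpha+2}\rho^{\tau\alpha}\le e^{-cA_1\bar m(n)}$. Fix $A_1$ large.

If $\alpha\le A_1(n/\log n)^{1/3}$ but $\Lambda>A_2\log n$, then $\sigma+\alpha_+\le n^{2-A_2}$. Apply Lemma 1, Proposition 1(i) and (5) with $j=k=\lfloor Q/(2\rho)\rfloor$. The resulting bound is $e^{O(j)}n^{(2-A_2)(j-2)}\le e^{-cA_2\bar m(n)}$ for large $A_2$.

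Thus $\Pi_n(\mathcal H_n)\to1$, where $\mathcal H_n$ is the set of all pairs satisfying (12).

*Step 3: part (i).* Consider a pair in $\mathcal H_n$. If $\sigma\ge(\log n)^{-1/3}$, then $\Lambda\ge(\tau/3)(\log n)^{2/3}-C$. Otherwise $\sigma+\alpha_+n^{-1/3}\le C(\log n)^{-1/3}$. In both cases

$$\Lambda\ge\tfrac13\log\log n-C.$$

So $\mathcal H_n$ is admissible, and (i) follows from Lemma 4 and (8).

*Step 4: part (ii).* Apply (9) with $a^2$ in place of $a$. For $z>0$, with probability tending to one,

$$\log\Pi_n\{K(F)\le z\}\le(a+a^2)nz-\varphi\{(1+a)n\}+\varphi\{(1+a^2)n\}+C_an^{1/3},\tag{20}$$

$$\log\Pi_n\{K(F)\ge z\}\le-(a-a^2)nz-\varphi\{(1-a)n\}+\varphi\{(1+a^2)n\}+C_an^{1/3}.\tag{21}$$

Fix a small $a<\eta/8$. We claim that, for infinitely many $n$,

$$\varphi\{(1+a)n\}-\varphi\{(1+a^2)n\}\ge(a/3-a^2)\varphi(n).\tag{22}$$

Suppose not, and put $s=(1+a)/(1+a^2)$. Since $\varphi$ is nondecreasing, Lipschitz and unbounded, it follows that $\varphi(st)\le\{1+a/3-a^2+o(1)\}\varphi(t)$ as $t\to\infty$. But $s^{1/3}=1+a/3-4a^2/9+O(a^3)$ is larger than this factor. Iterating gives $\varphi(t)=o(t^{1/3})$, which contradicts (18).

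Along the subsequence (22), put $\rho_n^2=\varphi(n)/n$ and $z=(1-\eta/2)\rho_n^2/3$. The right side of (20) is at most $(a/3)(4a-\eta/2)\varphi(n)+C_an^{1/3}$, which tends to $-\infty$ by (18). Together with (18) and (8), this proves the bound on $K(\beta)$.

By Lemma 4, with posterior probability tending to one we have $z<K(F)\le2r^2$ and $T_{\lfloor2Q/r\rfloor}(F)<\delta$. The first of these gives $2Q/r\le B/\rho_n$ for a constant $B$. Lemma 5 now yields $\mathcal C_n(L)\to0$.

*Step 5: part (iii).* In the gamma case, consider the parameters with $1\le\alpha n^{-1/3}\log n\le2$. In the beta case, consider those with $1\le\sigma\log n\le2$ and $\alpha\le A$, for a large constant $A$. Either set is admissible and has $\nu$-mass at least $\exp(-Cn^{1/3})$. On it, $\Lambda=\log\log n+O(1)$ and $|\log\Omega|=O(n^{1/3})$.

By (13) and (18), $\varphi(n)\sim3nr_n^2$, so $\varphi$ is regularly varying with index $1/3$. Take $z=(1-\eta/2)r_n^2$ in (20) and $z=(1+\eta/2)r_n^2$ in (21). Both right sides equal $\{-a\eta/2+O(a^2)+o(1)\}nr_n^2$, which tends to $-\infty$ for small $a$. By (8), this proves the statement on $K(\beta)$. The statement on coverage follows as in Step 4, with $\rho_n=r_n$. ∎

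## References

Aminian, G., Y. Bu, L. Toni, M. Rodrigues, and G. Wornell (2021). An exact characterization of the generalization error for the Gibbs algorithm. *Adv. Neural Inf. Process. Syst. 34*.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Canale, A., D. Durante, and D. Dunson (2018). Convex mixture regression for quantitative risk assessment. *Biometrics 74*, 1331–40.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist. 2*, 1281–99.

Chakraborty, M. and S. Ghosal (2021a). Convergence rates for Bayesian estimation and testing in monotone regression. *Electron. J. Statist. 15*, 3478–503.

Chakraborty, M. and S. Ghosal (2021b). Coverage of credible intervals in nonparametric monotone regression. *Ann. Statist. 49*, 1011–28.

Cifarelli, D. M. and E. Regazzini (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist. 18*, 429–42.

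Escobar, M. D. and M. West (1995). Bayesian density estimation and inference using mixtures. *J. Am. Statist. Assoc. 90*, 577–88.

Franssen, S. E. M. P. and A. W. van der Vaart (2021). The Bernstein–von Mises theorem for the Pitman–Yor process of nonnegative type. *arXiv:2102.06059*.

Ghosal, S. and A. W. van der Vaart (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist. 35*, 192–223.

Kim, J. and S. Mak (2026). Isotonic surrogate modeling for computer experiments with many input variables. *arXiv:2609.35354*.

Lijoi, A., I. Prünster, and T. Rigon (2019). The Pitman–Yor multinomial process for mixture modeling. *Carlo Alberto Notebooks 599*.

Martin, R. (2017). Empirical priors and posterior concentration rates for a monotone density. *arXiv:1706.08567*.

Panter, P. F. and W. Dite (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE 39*, 44–8.

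Pitman, J. (1996). Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*, pp. 245–67. Hayward: Institute of Mathematical Statistics.

Pitman, J. and M. Yor (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Prob. 25*, 855–900.

Ramsay, J. O. (1988). Monotone regression splines in action. *Statist. Sc. 3*, 425–61.

Richardson, S. and P. J. Green (1997). On Bayesian analysis of mixtures with an unknown number of components. *J. R. Statist. Soc. B 59*, 731–92.

Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Statist. 8*, 1380–404.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Vershik, A., M. Yor, and N. Tsilevich (2004). On the Markov–Krein identity and quasi-invariance of the gamma process. *J. Math. Sci. 121*, 2303–10.

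Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *J. Mach. Learn. Res. 11*, 3571–94.
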